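# The Capacity Region of a Forwarding Repeater with Broadcast Erasure Channels Can Have Infinitely Many Corner Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smart repeater network of Han and Wang, a source serves two destinations $d_1,d_2$ with the help of a relay, over broadcast packet erasure channels with state feedback. This work asks what happens when the relay is not smart. The source may use any code, but the relay can only repeat, unread and unchanged, packets that it has received. We derive an outer bound on the Shannon capacity region of this *forwarding repeater* for general erasure statistics. The bound is the capacity region when the destinations are nested, meaning that $d_2$ hears every transmission that $d_1$ hears. Linear codes over any finite field then attain it.

For nested destinations, we determine exactly when coding at the relay enlarges the capacity region, and exactly when the forwarding region has infinitely many corner points. Infinitely many corner points also occur for a class of channels with independent erasures. For all these non-polygonal channels, no finite linear program describes the capacity region.

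## I. Introduction

A relay that only stores and forwards packets is simpler to deploy than one that computes on them. It is therefore useful to know how much throughput is due to coding at the relay itself.

Han and Wang [1] studied a source $s$ that sends two independent flows to $d_1$ and $d_2$ with the help of a relay $r$. They bracketed the linear network coding (LNC) capacity region between two linear programs (LPs), and they named the network the *smart repeater* because the relay codes in their best schemes. Their evidence that it must do so is a comparison among particular schemes. However, the source knows both messages and, through feedback, the contents of the relay's buffer. It might be able to code on the relay's behalf. To decide this, one needs a converse that allows every source code and restricts only the relay.

Related capacity results cover single-multicast erasure networks [2], the two-receiver broadcast erasure channel with feedback [3], its version with memory [4], and the wireless butterfly [5]. The outer bounds of [1] and [6] allow relays to code. For noiseless networks, Cannons and Zeger [7] studied limits on the number of coding nodes, and Chan and Grant [8] treated routing constraints through entropy functions. Pure routing regions of such networks are polytopes [9]. Non-polyhedral coding regions arise from multi-source networks built to encode the entropy cone [10], [11]. We know of no earlier converse for the network of [1] that uses the relay's inability to code.

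The answer has an unexpected shape. Suppose that $r$ hears every source packet, $d_2$ hears each with probability $1/2$, and $d_1$ hears none. Suppose that a relay packet reaches both destinations with probability $1/4$, and neither otherwise. We will show that the capacity region with a forwarding relay is given by

$$
\Big(4+\frac2j\Big)R_1+\Big(2-\frac{1}{j\,2^{j+1}}\Big)R_2\le 1,\qquad j=2,3,4,\dots \tag{1}
$$

None of these inequalities is redundant.

**Contributions:**

- We give an outer bound for the forwarding repeater that holds for nonlinear source codes (Propositions 1 and 2).
- We show that it is the capacity region for nested destinations (Proposition 3). For other channels, under explicit conditions, it is tight in a sector next to the $R_1$ axis (Proposition 4).
- We identify all nested channels whose region is not a polygon (Proposition 5), and a class of such channels that allows independent erasures (Proposition 6).
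- We characterize the nested channels on which the relay must code, and prove that it must code in the numerical example of [1] (Proposition 7 and Section VI).

## II. Problem Definition and Useful Notations

### A. The Forwarding Repeater

The source holds independent uniform messages $\mathbf W_k\in\mathbb F_q^{nR_k}$, where $\mathbf W_k$ is intended for $d_k$. In each of $n$ slots, at most one of $s$ and $r$ transmits a packet, which is a symbol of $\mathbb F_q$. A random subset of $\{d_1,d_2,r\}$ hears a source packet, and a random subset of $\{d_1,d_2\}$ hears a relay packet.

The state $\mathbf Z(t)$ specifies these subsets. States are i.i.d. over time and independent of the messages, with arbitrary correlation among receivers. Both transmitters learn $\mathbf Z(t)$ after slot $t$, and the destinations know all states when they decode. The schedule is a function of the past states. A source packet is an arbitrary function of the messages and the past states.

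**Definition 1.** A *smart* relay sends an arbitrary function of its received packets and the past states. A *forwarding* relay repeats the packet that it heard in some earlier slot, where that slot is chosen as a function of the past states. The capacity regions $\mathcal C_{\rm fwd}\subseteq\mathcal C_{\rm smart}$ are the closures of the sets of rate pairs achievable with vanishing error probability.

The forwarding relay has an unlimited buffer, but it does not read payloads. Otherwise it could emulate any code once it had stored every symbol of $\mathbb F_q$.

### B. Channel Parameters

As in [1], $p_s(\cdot)$ and $p_r(\cdot)$ denote reception probabilities, with a bar marking an erasure and a comma meaning "or". Put

$$
a=p_s(d_1),\quad b_0=p_s(\bar d_1d_2\bar r),\quad b_1=p_s(\bar d_1d_2r),\quad c=p_s(\bar d_1\bar d_2r),
$$

$$
b=b_0+b_1,\qquad a'=p_r(d_1),\qquad b'=p_r(\bar d_1d_2).
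$$

**Definition 2.** The destinations are *nested* if $p_s(d_1\bar d_2)=p_r(d_1\bar d_2)=0$.

The cut-set rates to $d_1$ and to the merged receiver $\{d_1,d_2\}$ are

$$
\begin{aligned}
C_1&=\max_{0\le t\le1}\min\{(a+b_1+c)t,\ at+a'(1-t)\},\\
C_{12}&=\max_{0\le t\le1}\min\{(a+b+c)t,\ (a+b)t+(a'+b')(1-t)\}.
\end{aligned}
$$

We assume $C_1>0$. Both rates are attained by *routing*: the source repeats a packet until the receiver hears it, except that a relay with the better link takes over once it has the packet. If $a'\le a$, then $C_1=a$. If $a'>a$, then

$$
\frac1{C_1}=\frac1{a'}+g^*,\qquad g^*=\frac{1-a/a'}{a+b_1+c}. \tag{2}
$$

Our results depend on whether the following condition holds:

$$
c>0,\qquad a'>a,\qquad a'b>ab'. \tag{S}
$$

Under (S) we have $b>0$, and we define

$$
\pi=\frac c{a+b+c}\in(0,1),\qquad \beta=\frac a{a+b}\;<\;\beta'=\frac{a'}{a'+b'}.
$$

### C. Rounds

Assume (S). Both bounds are expressed through one family of operations, which iterates the premixing operation $s_{\rm PM1}$ of [1]. A *round of type* $(M,e)$, with $M\ge1$ and $e\in\{0,1\}$, takes one packet $Y$ of $\mathbf W_2$ and packets $X_1,\dots,X_{M-1}$ of $\mathbf W_1$. Put $X_0=0$ and $P_m=Y+X_m$.

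1. Let $m$ be the number of packets of this round that $r$ holds. While $m<M$ and no destination has heard a packet of the round, $s$ sends $P_m$.
2. If no destination has heard a packet, $r$ repeats $P_{M-1}$ until one does.
3. If $e=1$, $r$ holds all $M$ packets, and $d_1$ has heard none, then $r$ repeats $P_{M-1}$ until $d_1$ hears it.

Let $K$ be the number of packets of the round that $r$ holds and $d_1$ lacks at the end. The round is *successful* if $d_1$ has heard a packet. In that case $d_1$ has $P_K$ and $r$ has $P_0,\dots,P_{K-1}$. Forwarding these $K$ packets to $d_1$ reveals $Y$ and $X_1,\dots,X_K$. We call this the *follow-up*.

Let $\tau_{M,e}$ be the mean length of a round without its follow-up, and let $\ell_{M,e}=\mathbb E[K\,1_{\{\text{success}\}}]$. The round reaches stage $m\le M$ with no reception at a destination with probability $\pi^m$. Hence

$$
\begin{aligned}
\tau_{M,e}&=\frac{1-\pi^M}{a+b}+\frac{\pi^M}{a'+b'}+\frac{e\,\delta_M}{a'},\\
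\ell_{M,e}&=\beta(1-\pi)\sum_{m=0}^{M-1}m\pi^m+(M-1)(\beta'\pi^M+e\,\delta_M),
\end{aligned} \tag{3}
$$

where $\delta_M=\pi^{M-1}b_1/(a+b+c)+\pi^M(1-\beta')$ is the probability that Step 3 is needed when $e=1$. Finally, define

$$
\lambda(g)=\inf_{M,e}\,(\tau_{M,e}-g\,\ell_{M,e}),
$$

$$
\mathcal R=\Big\{(R_1,R_2)\ge0:\ \Big(\frac1{a'}+g\Big)R_1+\lambda(g)R_2\le1\ \text{ for all } g\in[0,g^*]\Big\}. \tag{4}
$$

The pairs $(\tau_{M,e},\ell_{M,e})$ form a bounded set, so $\lambda$ is concave and continuous.

## III. Capacity Outer Bound

**Proposition 1.** If (S) fails, every pair in $\mathcal C_{\rm smart}$ satisfies $R_1/C_1+R_2/C_{12}\le1$.

**Proposition 2.** If (S) holds, then $\mathcal C_{\rm fwd}\subseteq\mathcal R$.

Neither statement requires nested destinations, and exchanging $d_1$ and $d_2$ gives a second bound. Proposition 1 is a routine calculation, given in Appendix B. The rest of this section proves Proposition 2.

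We give $d_1$'s observations to $d_2$, as is usual for broadcast with feedback [12], [3]. The main difficulty is the relay's buffer. Once $\mathbf W_1$ is fixed, what remains of a packet is interference for $d_1$. A forwarding relay cannot cancel it, but one dimension of interference delivered to $d_1$ unlocks all stored packets that share it. The value of the buffer thus depends on multiplicities, which the knowledge spaces of [1] do not record.

We therefore sort the buffer greedily into layers, in the manner of the forest decomposition of Nagamochi and Ibaraki [13]. Informally, layer $m$ holds the interference that has been stored at least $m$ times. To cover nonlinear codes, each layer is a submodular function, and a packet may be divided among several layers.

### A. Preliminaries

Let $\mathcal X$ be the finite set of all maps $(\mathbf W_1,\mathbf W_2)\mapsto\mathbb F_q$. Given the past states, the next transmission is a known element of $\mathcal X$. Let $\mathcal A_t\subseteq\mathcal B_t\subseteq\mathcal X$ be the sets heard through slot $t$ by $d_1$ and by at least one destination, respectively.

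For $E\subseteq\mathcal X$, put $h(E)=H(E\mid\mathbf W_1)$. Entropies are in $q$-ary units and are taken over the messages only, while $\mathbb E$ averages over the states. For a reliable sequence of codes, Fano's inequality gives

$$
\mathbb E[H(\mathcal A_n)-h(\mathcal A_n)]\ge nR_1-o(n),\qquad \mathbb E[h(\mathcal B_n)]\ge nR_2-o(n). \tag{5}
$$

For a set function $f$, write $f(X\mid E)=f(E\cup\{X\})-f(E)$. The following standard operation, a principal extension followed by a contraction (see [14]), models revealing $\rho$ units of $X$.

**Lemma 1.** Let $f$ be monotone and submodular on $\mathcal X$, and let $X\in\mathcal X$ and $\rho\ge0$. Define the *$(X,\rho)$-update* of $f$ by

$$
f'(E)=\min\{f(E)+\rho,\ f(E\cup\{X\})\}.
$$

Then $f'$ is monotone and submodular, and:

- (a) $f\le f'\le f+\rho$, and $f'(E)=f(E)$ if $X\in E$;
- (b) $f'(X'\mid E)\le f(X'\mid E)$ for all $X'$ and $E$;
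- (c) if $\rho\le f(X\mid E)$, then $f'(E)=f(E)+\rho$; if $\rho=f(X\mid E)$, then also $f'(X\mid E)=0$.

*Proof.* Monotonicity, (a) and (c) are immediate. Adding $X'$ to $E$ raises each term of the minimum by at most $f(X'\mid E)$, which gives (b). For submodularity, take two sets $E,E'$. If both minima use the same term, the inequality follows from that for $f$. Otherwise, by symmetry,

$$
\begin{aligned}
f'(E)+f'(E')&=f(E)+\rho+f(E'\cup\{X\})\\
&\ge f(E\cup E'\cup\{X\})+f(E\cap E')+\rho\\
&\ge f'(E\cup E')+f'(E\cap E').\qquad\blacksquare
\end{aligned}
$$

Fix $g\in(0,g^*]$ and put

$$
\mu=\frac1{a'}+g,\qquad L=\lceil\mu/g\rceil,\qquad \sigma=1-a\mu-(b_1+c)g.
$$

By (2), $\sigma=(a+b_1+c)(g^*-g)\ge0$. The layers receive weights from an optimal stopping problem, which is solved in Appendix A.

**Lemma 2.** Assume (S). The infimum defining $\lambda(g)$ is attained by a round with $M\le L$. Moreover, there are weights $\xi_m,\eta_m$, $1\le m\le L$, such that, with $\gamma_m=(a+b)\eta_m-a\xi_m$:

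- (i) $0\le\xi_m\le g$, $\ \sum_m\xi_m=\mu$, and $\sum_m\eta_m=\lambda(g)$;
- (ii) $\eta_m\ge\beta\xi_m$ for all $m$, so that $\eta_m\ge0$ and $\gamma_m\ge0$;
- (iii) $\eta_m\le\beta'\xi_m$ for $m\ge2$;
- (iv) $\sum_{m\ge l}\gamma_m-(b_1+c)\xi_l+c\eta_l\le\sigma$ for every $l$.

### B. Proof of Proposition 2

Identify a packet with the source slot in which it was sent. After slot $t$, let $N_t$ count the distinct packets heard by $d_1$, and let $Q_t$ count the packets held by $r$ and not yet heard by $d_1$.

*The layers.* We maintain functions $f_1,\dots,f_L$, all initially equal to $h$. If $X$ is transmitted in slot $t$, define

$$
u_m=f_m(X\mid\mathcal A_{t-1}),\qquad \bar u_m=\max_{l\le m}u_l,\qquad \rho_m=\bar u_m-\bar u_{m-1},
$$

where $\bar u_0=0$. These numbers depend only on the past states. Lemma 1(b) gives $u_m\le1$, and therefore

$$
0\le\rho_m\le u_m\le\sum_{l\le m}\rho_l\le1,\qquad \rho_1=u_1. \tag{6}
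$$

If the transmitter is $s$, and $r$ hears $X$ but $d_1$ does not, replace each $f_m$ by its $(X,\rho_m)$-update. In all other cases leave the layers unchanged.

Consider the potential

$$
\Psi_t=\mu N_t+gQ_t+\sum_{m=1}^L\big[\eta_mf_m(\mathcal B_t)-\xi_mf_m(\mathcal A_t)\big],
$$

with the layers taken after slot $t$. Then $\Psi_0=0$. We show that, given the past states, each slot increases $\Psi$ by at most $1$ in expectation.

*A source slot.* By Lemma 1, (6), and submodularity applied to $\mathcal A_{t-1}\subseteq\mathcal B_{t-1}$, the increments are as follows.

| Reception | Probability | $N$ | $Q$ | $f_m(\mathcal A)$ | $f_m(\mathcal B)$ |
|---|---|---|---|---|---|
| $d_1$ hears | $a$ | $1$ | $0$ | $u_m$ | $\le u_m$ |
| only $d_2$ | $b_0$ | $0$ | $0$ | $0$ | $\le u_m$ |
| only $d_2$ and $r$ | $b_1$ | $0$ | $1$ | $\rho_m$ | $\le u_m$ |
| only $r$ | $c$ | $0$ | $1$ | $\rho_m$ | $\le\rho_m$ |

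Nothing changes if no node hears. Using (ii), (6) and (iv), the expected increase is at most

$$
\begin{aligned}
&1-\sigma+\sum_m\gamma_mu_m-\sum_l\big[(b_1+c)\xi_l-c\eta_l\big]\rho_l\\
&\qquad\le1-\sigma+\sum_l\rho_l\Big[\sum_{m\ge l}\gamma_m-(b_1+c)\xi_l+c\eta_l\Big]\\
&\qquad\le1-\sigma+\sigma\sum_l\rho_l\ \le\ 1.
\end{aligned}
$$

*A relay slot.* If $d_1$ has already heard the repeated packet $X$, nothing changes. Otherwise, $X$ caused an update with $\rho_1=u_1$ when it was stored. By Lemma 1(c), $f_1(X\mid\mathcal A)$ was zero just after that update. It remains zero by Lemma 1(b) and submodularity, so $u_1=0$ in the present slot.

If $d_1$ hears $X$, then $N$ rises by one, $Q$ falls by one, and $f_m(\mathcal A)$ rises by $u_m$. If either destination hears it, $f_m(\mathcal B)$ rises by at most $u_m$. By (iii), the expected increase is at most

$$
a'(\mu-g)+\sum_{m\ge2}\big[(a'+b')\eta_m-a'\xi_m\big]u_m\le1.
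$$

Idle slots change nothing, so $\mathbb E\Psi_n\le n$.

*The final state.* By Lemma 1(a), $f_m(\mathcal B_n)\ge h(\mathcal B_n)$. Now evaluate the successive versions of $f_m$ at the final set $\mathcal A_n$. An update caused by a packet that $d_1$ eventually hears leaves this value unchanged. Each of the other $Q_n$ updates raises it by at most its $\rho_m$. Every packet has $\sum_m\xi_m\rho_m\le g$ by (i) and (6), so

$$
\sum_m\xi_mf_m(\mathcal A_n)\le\mu h(\mathcal A_n)+gQ_n.
$$

Since $H(\mathcal A_n)\le N_n$, it follows that

$$
\Psi_n\ge\mu\big[H(\mathcal A_n)-h(\mathcal A_n)\big]+\lambda(g)\,h(\mathcal B_n).
$$

Taking expectations and using (5) gives $\mu R_1+\lambda(g)R_2\le1$. The case $g=0$ follows by continuity. $\blacksquare$

## IV. Capacity Inner Bound

### A. Nested Destinations

**Proposition 3.** Let the destinations be nested. If (S) holds, then $\mathcal C_{\rm fwd}=\mathcal R$. If (S) fails, then

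$$
\mathcal C_{\rm fwd}=\mathcal C_{\rm smart}=\{(R_1,R_2)\ge0:R_1/C_1+R_2/C_{12}\le1\}.
$$

In both cases, linear codes over any $\mathbb F_q$ attain the region.

*Proof.* For nested destinations, routing to $d_2$ achieves $C_{12}$. If (S) fails, time sharing therefore meets Proposition 1.

Assume (S), and fix a finite mixture of round types with average parameters $(\bar\tau,\bar\ell)$. Run one round for each packet of $\mathbf W_2$, each time using the first $M-1$ undelivered packets of $\mathbf W_1$. Perform the follow-up after each successful round. If $\mathbf W_1$ runs out, pad with zeros and skip all later follow-ups. After the last round, route the remainder of $\mathbf W_1$ to $d_1$.

Destination $d_1$ decodes $\mathbf W_1$. Destination $d_2$ hears everything that $d_1$ hears, so it also decodes $\mathbf W_1$. It has heard some $Y+X_m$ in every round, and hence it decodes $\mathbf W_2$.

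A packet of $\mathbf W_1$ takes $1/a'$ slots on average in a follow-up, and $1/a'+g^*$ slots when routed. By the law of large numbers, the total length divided by $n$ converges in probability to

$$
\frac{R_1}{a'}+\bar\tau R_2+g^*(R_1-\bar\ell R_2)^+
=\max_{0\le g\le g^*}\Big[\Big(\frac1{a'}+g\Big)R_1+(\bar\tau-g\bar\ell)R_2\Big].
$$

The bracket is affine in $g$ and affine in $(\bar\tau,\bar\ell)$. By the minimax theorem, its maximum has infimum over mixtures equal to

$$
\max_{0\le g\le g^*}\big[(1/a'+g)R_1+\lambda(g)R_2\big],
$$

which is at most $1$ on $\mathcal R$. Thus $\mathcal R\subseteq\mathcal C_{\rm fwd}$, and Proposition 2 gives equality. $\blacksquare$

### B. General Destinations

Without nesting, $d_2$ may miss packets that it needs. When $R_2/R_1$ is small, the classic XOR operation of [3] supplies them at no cost.

**Proposition 4.** Assume (S) and $b_0>0$. Let $(\tau,\ell)$ be the parameters of a round that attains $\lambda(g^*)$. A pair with $R_1\ge(\ell+b_0^{-2})R_2$ belongs to $\mathcal C_{\rm fwd}$ if and only if

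$$
R_1/C_1+\lambda(g^*)R_2\le1.
$$

*Proof.* Necessity is Proposition 2. For sufficiency, run the scheme above with this round type, and assign each round a *token* $V$.

- After a successful round and its follow-up, let $V=Y$. This is known to $d_1$.
- After an unsuccessful round, $d_2$ holds some $Y+X_m$. Let $V=X_m$.

In either case, $d_2$ recovers $Y$ once it learns $V$. After the last round, every token still unknown to $d_1$ is among the first $M-1$ undelivered packets of $\mathbf W_1$. Route those packets first, so that $d_1$ knows all $nR_2$ tokens.

There remain $n(R_1-\ell R_2)+o(n)$ packets to route. If the first transmission of such a packet $X$ is heard by $d_2$ alone, route $X+V$ in its place, where $V$ is a token that $d_2$ still needs. This changes neither the routing time nor the ability of $d_1$ to decode $X$. If $d_2$ also hears the next slot, it learns $V$. Each routed packet thus delivers a token with probability at least $b_0^2$.

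When $R_1>(\ell+b_0^{-2})R_2$, all tokens are delivered with probability tending to one. The normalized length tends to $R_1/C_1+(\tau-g^*\ell)R_2$. Taking closures completes the proof. $\blacksquare$

## V. Corner Points and the Need for a Smart Relay

By a corner point we mean an extreme point. The projection of a polyhedron is a polyhedron. Hence a region with infinitely many corner points cannot be described by finitely many linear constraints, whatever auxiliary variables are added. This rules out exact descriptions by finite LPs over coding types or queues, such as those used in [1].

**Proposition 5.** For nested destinations, $\mathcal C_{\rm fwd}$ has infinitely many corner points if and only if (S) holds and $p_r(d_2)<p_s(d_2)$.

*Proof.* If (S) fails, the region is a triangle. Assume (S), so that the region is $\mathcal R$. As $M\to\infty$, both families in (3) converge to

$$
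(\tau_\infty,\ell_\infty)=\Big(\frac1{a+b},\ \frac{\beta\pi}{1-\pi}\Big).
$$

Put $D=1/(a'+b')-1/(a+b)$. For nested destinations, $D>0$ means $p_r(d_2)<p_s(d_2)$. From (3),

$$
\tau_{M,1}\ge\tau_{M,0}=\tau_\infty+D\pi^M,\qquad
\ell_{M,0}=\ell_\infty+\pi^M\Big[(\beta'-\beta)M-\beta'-\frac{\beta\pi}{1-\pi}\Big]. \tag{7}
$$

Suppose that $D\le0$. Since $\beta'>\beta$, some $M_0$ has $\ell_{M_0,0}>\ell_\infty$. For all large $M$ and both values of $e$, we then have $\tau_{M,e}\ge\tau_{M_0,0}$ and $\ell_{M,e}\le\ell_{M_0,0}$. So $\lambda$ is a minimum of finitely many affine functions on $[0,g^*]$, and $\mathcal R$ is a polygon.

Suppose that $D>0$ and that $\mathcal R$ is a polygon. For $g\in(0,g^*]$, let $(\tau,\ell)$ attain $\lambda(g)$. The point $(\ell,1)/(\tau+\ell/a')$ lies in $\mathcal R$ and meets the $g$-th inequality of (4) with equality. So does some vertex with $R_2>0$. Therefore $\lambda(g)$ is the minimum of

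$$
\frac{1-(1/a'+g)R_1}{R_2}
$$

over the finitely many vertices with $R_2>0$. In particular, $\lambda$ is affine on some interval $[0,\epsilon]$.

Take a round that attains $\lambda(\epsilon/2)$. Its affine function $\tau-g\ell$ lies above $\lambda$ and touches it at an interior point of that interval, so the two coincide on the interval. This gives $\tau=\lambda(0)\le\tau_\infty$. But (7) shows that every round has $\tau>\tau_\infty$, a contradiction. $\blacksquare$

Correlated erasures are not essential to this phenomenon.

**Proposition 6.** Suppose that

$$
p_s(d_1)=0,\qquad c>0,\qquad 0<p_r(d_1)\le p_r(d_2),\qquad p_r(d_1,d_2)<p_s(d_2).
$$

Then $\mathcal C_{\rm fwd}$ has infinitely many corner points.

These conditions hold, for example, for independent erasures with $p_s(d_1)=0$, $p_s(d_2)=0.7$, $p_s(r)=0.9$ and $p_r(d_1)=p_r(d_2)=0.4$.

*Proof.* Here (S) holds, $D>0$, $\tau_\infty=1/b$ and $\ell_\infty=0$. Every round has $\tau_{M,e}>1/b$, and $\ell_{M,e}\to0$ as $M\to\infty$. Treating small and large $M$ separately gives $\lambda(g)\ge1/b-o(g)$ as $g\downarrow0$. By Proposition 2, every point of $\mathcal C_{\rm fwd}$ therefore satisfies

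$$
R_1/a'+R_2/b\le1,
$$

with strict inequality if $R_1>0$. If the region were a polygon, checking its vertices would give an $\epsilon>0$ such that

$$
(1/a'+\epsilon)R_1+R_2/b\le1\quad\text{on }\mathcal C_{\rm fwd}. \tag{8}
$$

We construct a code that violates (8). Fix $M>1/a'$. In each round, let $X_1,\dots,X_{M-1}$ be independent, uniformly random linear combinations of $\mathbf W_1$, and run Step 1. If $d_2$ hears a packet, move to the next $Y$. Otherwise, which happens with probability $\pi^M$, the relay sends each of its $M$ packets once, and $Y$ is reused in the next round.

A destination that hears $J\ge1$ of these relay packets can take differences. It obtains $J-1$ independent, uniformly random equations in $\mathbf W_1$. Since $p_r(d_2)\ge a'$, each destination collects on average at least $\pi^M(Ma'-1)$ equations per round.

A system of $k'$ such equations in $k$ unknowns fails to determine them with probability at most $q^{k-k'}$. Thus both destinations decode $\mathbf W_1$ at any smaller rate per round, and $d_2$ then decodes $\mathbf W_2$. The coefficients can be fixed by averaging.

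A round takes $T=(1-\pi^M)/b+M\pi^M$ slots on average, so

$$
(R_1,R_2)=\frac1T\big(\pi^M(Ma'-1),\ 1-\pi^M\big)\in\mathcal C_{\rm fwd}.
$$

This point has $R_1>0$ and satisfies $\frac{M}{Ma'-1}R_1+\frac{R_2}{b}=1$. It violates (8) for large $M$. $\blacksquare$

The codes in Propositions 3 and 6 are linear. Propositions 5 and 6 therefore hold also for the LNC capacity region with a forwarding relay.

We now return to the question of whether the relay must code.

**Proposition 7.** For nested destinations, $\mathcal C_{\rm fwd}\ne\mathcal C_{\rm smart}$ if and only if (S) holds. For arbitrary destinations, (S) together with $b_0>0$ implies $\mathcal C_{\rm fwd}\ne\mathcal C_{\rm smart}$.

*Proof.* The "only if" part is in Proposition 3. Assume (S), and use rounds with $M=\infty$, which consist of Step 1 alone.

After an unsuccessful round with $K\ge1$, a smart relay subtracts $P_0=Y$ from its other packets. It then delivers $X_1,\dots,X_{K-1}$ to $d_1$, at a mean cost of $1/a'$ slots each. The yield of a round becomes

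$$
\ell^\circ=\mathbb E\big[K\,1_{\{\text{success}\}}+(K-1)^+1_{\{\text{failure}\}}\big].
$$

The decoding arguments of Propositions 3 and 4 still apply. In the latter, the only token that $d_1$ can lack is now the first undelivered packet. For all sufficiently small $R_2/R_1$, we therefore achieve

$$
R_1/C_1+\lambda^\circ R_2=1,\qquad \lambda^\circ=\tau_\infty-g^*\ell^\circ.
$$

Appendix A shows that $\lambda^\circ<\lambda(g^*)$. By Proposition 2, these points lie outside $\mathcal C_{\rm fwd}$ whenever $R_2>0$. $\blacksquare$

## VI. Numerical Evaluation

**The example of the Introduction.** Here $a=b_0=b'=0$, $b_1=c=1/2$, $a'=1/4$ and $g^*=1$. By (3),

$$
\begin{aligned}
\tau_{M,0}-g\ell_{M,0}&=2+2^{-M}\big(2-g(M-1)\big),\\
\tau_{M,1}-g\ell_{M,1}&=2+2^{-M}\big(6-2g(M-1)\big).
\end{aligned}
$$

For $g\le1$, type $(M,1)$ is no better than type $(\max\{M-1,1\},0)$. Among the types with $e=0$, the minimizer changes from $M=j+2$ to $M=j+3$ as $g$ decreases through $2/j$. This proves (1). Apart from the points on the axes, the corner points are

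$$
\frac{(M-1,\ 2^M)}{2^{M+1}+4M-2},\qquad M=5,6,7,\dots
$$

The largest symmetric rate with a forwarding relay is $16/111$. The smart scheme of Proposition 7 has $\tau_\infty=2$ and $\ell^\circ=1$, and achieves the symmetric rate $1/6$.

**The example of [1].** The erasures are independent, with $p_s(d_1)=0.15$, $p_s(d_2)=0.25$, $p_s(r)=0.8$, $p_r(d_1)=0.75$ and $p_r(d_2)=0.85$. Condition (S) holds and $b_0>0$. The recursion in Appendix A shows that type $(1,0)$ attains $\lambda(g^*)$. With coefficients rounded to three decimals, the exact forwarding boundary near the $R_1$ axis is

$$
2.297R_1+1.753R_2=1,
$$

whereas a smart relay achieves

$$
2.297R_1+1.469R_2=1.
$$

For a given $R_1$ close to $C_1$, coding at the relay thus gives $d_2$ at least 19% more than any source code can deliver through a forwarding relay. This proves, for that channel, the assertion of [1] that the relay needs to code.

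## VII. Conclusion

For nested destinations, we have found the Shannon capacity region of the forwarding repeater and the exact condition under which a smart relay does better. A source that codes on the relay's behalf stores many packets with the same interference. On some channels the optimal number of such packets is unbounded along the boundary, and the region has infinitely many corner points. For non-nested destinations the outer bound still holds, but the full capacity region remains open.

## Appendix A: The Weights and the Value of a Round

### 1. An optimal stopping problem

For real $x\ge0$, put $\phi(x)=(\mu-gx)^+$. This function is convex and vanishes for $x\ge x_0=\mu/g$. Define the monotone operator

$$
(\Gamma U)(x)=\frac{b_0\phi(x)+b_1\phi(x+1)+cU(x+1)-\sigma}{a+b+c}.
$$

Let $\psi=(1-\beta')\phi$, $U_0=\psi$, and $U_{k+1}=\max\{\psi,\Gamma U_k\}$. Every $U_k$ is convex, and it vanishes on $[x_0,\infty)$ because $\sigma\ge0$. By induction, $U_{k+1}=U_k$ for $x\ge x_0-k$. Hence $U=U_L$ satisfies

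$$
U=\max\{\psi,\Gamma U\}.
$$

We need two monotonicity properties.

First, **$U-(1-\beta')\phi$ is nonincreasing.** It is nonnegative, it is convex on $[0,x_0]$ because $\phi$ is affine there, and it vanishes from $x_0$ onward.

Second, **$(1-\beta)\phi-U$ is nonincreasing.** This holds for $U_0$, since $\beta'>\beta$. Write $\bar\beta=1-\beta$. Using $(a+b)\bar\beta=b$, we obtain

$$
\begin{aligned}
(a+b+c)(\bar\beta\phi-\Gamma U_k)(x)
={}&(b_1+c\bar\beta)\big(\phi(x)-\phi(x+1)\big)\\
&+c\,(\bar\beta\phi-U_k)(x+1)+\sigma.
\end{aligned} \tag{9}
$$

The first term is nonincreasing because $\phi$ is convex, and the second is nonincreasing by induction. Thus $\bar\beta\phi-U_{k+1}$ is a minimum of two nonincreasing functions, which proves the claim.

### 2. The value of a round

We show that

$$
\lambda(g)=\mu-(\Gamma U)(0). \tag{10}
$$

During a round, track the quantity $\mu\,1_{\{d_1\text{ has heard a packet}\}}+gK$, using the current value of $K$. Its expected increase is $1-\sigma$ in a source slot and $a'(\mu-g)=1$ in a relay slot. Let $n_s$ be the number of source slots, and let $F$ be the event that the round is unsuccessful. The length of a round has finite mean, so summing the increments gives

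$$
\tau_{M,e}-g\ell_{M,e}=\mu-\mathbb E[(\mu-gK)1_F]+\sigma\,\mathbb E[n_s]. \tag{11}
$$

Let $K_0$ and $F_0$ be the values of $K$ and $F$ before Step 3. Then

$$
(\mu-gK)1_F\le\phi(K_0)1_{F_0}. \tag{12}
$$

Conditioning on the successive stages of Step 1 gives

$$
\mathbb E[\phi(K_0)1_{F_0}]-\sigma\,\mathbb E[n_s]=(\Gamma^M\psi)(0)\le(\Gamma U)(0), \tag{13}
$$

where the inequality follows from $\psi\le U$ and $\Gamma U\le U$.

Now let $M$ be the least integer $m\ge1$ with $U(m)=\psi(m)$, so that $M\le L$. Take $e=1$ exactly when $M>x_0$. Then (13) is an equality. So is (12): if $K_0\le x_0$, Step 3 is not run, and if $K_0>x_0$, both sides vanish. This proves (10) and shows that the infimum is attained.

### 3. The weights

Put $v_0=(\Gamma U)(0)$ and $v_m=U(m)$ for $m\ge1$. Define

$$
\xi_m=\phi(m-1)-\phi(m),\qquad \eta_m=\xi_m-(v_{m-1}-v_m).
$$

Since $\phi(L)=v_L=0$, part (i) follows by telescoping and (10). Part (ii) follows from the second monotonicity property, together with $v_0\le U(0)$ when $m=1$. Part (iii) follows from the first monotonicity property. Finally, telescoping shows that the left side of (iv) equals

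$$
b_0\phi(l-1)+b_1\phi(l)+cv_l-(a+b+c)v_{l-1}
=\sigma+(a+b+c)\big[(\Gamma U)(l-1)-v_{l-1}\big],
$$

which is at most $\sigma$. This proves Lemma 2. $\blacksquare$

### 4. The gap in Proposition 7

Let $g=g^*$, so that $\sigma=0$. Identity (11) also holds for $M=\infty$. Subtracting $g\,\mathbb E[(K-1)^+1_F]$ from both sides gives

$$
\lambda^\circ=\mu-\mathbb E\big[\phi(\min\{K,1\})1_F\big]
=\mu-\frac{b_0\phi(0)+(b_1+c\bar\beta)\phi(1)}{a+b+c}.
$$

Comparison with (10) yields

$$
\lambda(g^*)-\lambda^\circ=\pi\big[\bar\beta\phi(1)-U(1)\big].
$$

Since $\phi(1)=1/a'>0$ and $\beta'>\beta$, we have $\psi(1)<\bar\beta\phi(1)$. Also, $\bar\beta\phi-U\ge0$, because this function is nonincreasing and eventually zero. As $c\bar\beta>0$ and $\phi(1)>\phi(2)$, identity (9) gives $(\Gamma U)(1)<\bar\beta\phi(1)$. Hence $U(1)<\bar\beta\phi(1)$, and $\lambda^\circ<\lambda(g^*)$. $\blacksquare$

## Appendix B: Proof of Proposition 1

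Let $\mathcal S_t$ be the set of packets heard by $r$ through slot $t$. A smart relay's transmission is determined by $\mathcal S_{t-1}$ and the past states. Let $t_s$ and $t_r$ be the expected fractions of source and relay slots. Define $w,x,z$ as $1/n$ times the expected sums of, respectively,

- $h(X\mid\mathcal B_{t-1})$ over source slots,
- $h(X\mid\mathcal B_{t-1}\cup\mathcal S_{t-1})$ over source slots,
- $h(X\mid\mathcal B_{t-1})$ over relay slots.

Then $0\le x\le w\le t_s$ and $0\le z\le t_r$. Passing to a subsequence, we may assume that all these quantities converge.

Apply the chain rule to $h(\mathcal B_n)$ and to $h(\mathcal B_n\cup\mathcal S_n)$. With (5), this gives

$$
R_2\le(a+b)w+(a'+b')z,\qquad R_2\le(a+b+c)x.
$$

Next expand $I(\mathbf W_1;\mathcal A_n)$ and $I(\mathbf W_1;\mathcal A_n\cup\mathcal S_n)$. A received packet contributes at most $1-h(X\mid\mathcal B_{t-1})$ to the first. A source packet heard by $d_1$ or $r$ contributes at most $1-h(X\mid\mathcal B_{t-1}\cup\mathcal S_{t-1})$ to the second, and relay packets contribute nothing to it. Hence

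$$
R_1\le a(t_s-w)+a'(t_r-z),\qquad R_1\le(a+b_1+c)(t_s-x).
$$

By the definition of $C_{12}$, any $y,z'\ge0$ that satisfy

$$
R_2\le(a+b+c)y,\qquad R_2\le(a+b)y+(a'+b')z' \tag{14}
$$

also satisfy $y+z'\ge R_2/C_{12}$.

If $a'\le a$, then $R_1/C_1=R_1/a\le1-w-z$, and $(y,z')=(w,z)$ satisfies (14).

If $a'>a$, put $z'=z+(a/a')(w-x)$. Add the two bounds on $R_1$ with weights $1/a'$ and $g^*$. By (2), this gives $R_1/C_1\le1-x-z'$. Since (S) fails, either $c=0$ or $a'b\le ab'$. In the first case, $(x,z')$ satisfies (14) directly. In the second, it does so because

$$
(a+b)x+(a'+b')z'=(a+b)w+(a'+b')z+(w-x)\Big(\frac{ab'}{a'}-b\Big).
$$

In every case, $R_1/C_1+R_2/C_{12}\le1$. $\blacksquare$
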